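# Square-Root Reparameterizations and the Hardness of Elastic Averaging: Applications to Karcher Means and Template Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of averaging real-valued functions under the elastic, or Square Root Velocity Function (SRVF), distance. Using the best input function as the template comes within a factor 2 of the optimal cost. We prove that this factor cannot be improved: for every $\varepsilon>0$, no polynomial-time algorithm achieves $2-\varepsilon$ unless NP has quasi-polynomial-time algorithms. We also prove that the exact problem is NP-hard. The proofs use square-root coordinates, in which the registration cost becomes a Euclidean variance. As a consequence, under the randomized form of the same assumption, no efficient template learner has a better worst-case approximation ratio than the one that returns a single training example.

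## 1 Introduction

Averaging functions that are observed at different speeds leads to the multiple registration problem

$$
V(f_1,\dots,f_L)=\inf_{\mu\in L^2[0,1]}\ \inf_{\gamma_1,\dots,\gamma_L}\ \frac1L\sum_{l=1}^L\|\mu-\gamma_l\cdot q_l\|_2^2. \tag{$P_{\rm reg}$}
$$

Here $f_l:[0,1]\to\mathbb R$ is piecewise linear with rational data, and $q_l=\operatorname{sign}(\dot f_l)|\dot f_l|^{1/2}$ is its SRVF. A warp $\gamma$ is an absolutely continuous nondecreasing map of $[0,1]$ onto itself, and $\gamma\cdot q=(q\circ\gamma)\sqrt{\dot\gamma}$. An optimal $\mu$ is a *Karcher mean*. The problem underlies (i) *signal estimation* under random time warping [2, 3], (ii) *generative modelling* of functional data [4], and (iii) *clustering and classification* of shapes [5].

The usual method alternates between aligning the functions to a template and averaging them [2, 5]. Kumar, Rahman, Srivastava and Absil [1] view the discretized problem as an optimization over a product of simplices. They show that elementwise reparameterizations such as $v=\theta\odot\theta$ preserve its weak second-order KKT points. These methods are local, and they leave open how close to the global optimum an efficient algorithm can get.

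For two functions, exact algorithms are known [6, 7]. For many functions, computing an exact average is NP-hard under dynamic time warping [9, 10] and under the Fréchet distance [10]. Those results concern other distances and do not determine the best approximation ratio. To our knowledge, even NP-hardness was open for $(P_{\rm reg})$.

**Contributions:**

- We prove that $(P_{\rm reg})$ is NP-hard (Theorem 4.1).
- We prove that approximating it within $2-\varepsilon$ is NP-hard under quasi-polynomial reductions (Theorem 4.5). The center-star idea of Gusfield [11] gives $2+\varepsilon$, so the threshold is exactly 2 (Corollary 5.2).
- We obtain the same threshold for learning a template from independent samples (Corollary 5.3).

We use square-root coordinates, which resemble the change of variables in [1], to carry hardness from a Euclidean problem back to registration. The KKT theorems of [1] are not needed.

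Several other ideas have precedents. Bulteau et al. [9] use repeated blocks to make warping imitate cyclic shifts. Khot and Naor [12] study quotients of the Hamming cube and shifts in edit distance. Recursive alignment gadgets appear in [13, 14]. Lemma 4.3 combines a polynomial identity used in [16] with the soundness argument of the sum-check protocol [15].

## 2 Reparameterization of $(P_{\rm reg})$

An *alignment* is a choice of warps. Write $\tilde f_l=f_l\circ\gamma_l$, and let $p_l=\gamma_l\cdot q_l$ be its SRVF. The best $\mu$ is the average $\bar p$ of the $p_l$. The cost incurred on a time interval $J$ is therefore

$$
c(J)=\frac1L\sum_l\int_J(p_l-\bar p)^2=\frac1{2L^2}\sum_{l,l'}\int_J(p_l-p_{l'})^2. \tag{1}
$$

The *length* of a function is its total variation. The length of $\tilde f_l$ on $J$ equals $\int_Jp_l^2$.

**Remark 2.1.** The cost is invariant under a common rescaling of time. Alignments may thus be defined on any interval, and their costs add under concatenation. Taking $\mu=0$ shows that an alignment costs at most the largest length of its functions.

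**Remark 2.2.** Every $\gamma\cdot q$ is an $L^2$ limit of functions $\gamma_n\cdot q$ with $\gamma_n$ diffeomorphisms [7, 8]. Restricting to diffeomorphisms therefore leaves $V$ unchanged. Since these form a group of isometries, one of the two warps in the elastic distance
$$d(f,f')=\inf_{\gamma,\gamma'}\|\gamma\cdot q-\gamma'\cdot q'\|_2$$
may be taken to be the identity. In particular, $\frac1L\sum_l d(f_0,f_l)^2\ge V$ for every template $f_0$.

Suppose that time is divided into unit slots, and that in slot $j$ function $l$ moves linearly through a vertical distance $v_l^j\ge0$. The entries of $v_l$ sum to the length of $f_l$, so $(v_1,\dots,v_L)$ lies in a product of scaled simplices. Write $v_l=\theta_l\odot\theta_l$, where the sign of $\theta_l^j$ is the direction of motion. Then $p_l=\theta_l^j$ in slot $j$, and the cost is

$$
\sum_j\operatorname{Var}_l(\theta_l^j), \tag{2}
$$

with $l$ uniform in $[L]=\{1,\dots,L\}$. A zero coordinate means that a function waits while others move. We will store data in interior coordinates and use the faces of the simplices to make discrete choices.

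A *tooth* of height $v>0$ rises linearly from $0$ to $v$ and falls back to $0$. A *zigzag* is a concatenation of teeth, written as the list of their heights. Juxtaposition denotes concatenation, and $(W)$ is a single tooth of height $W$.

An *extension* of a zigzag first descends to $0$ from an arbitrary height, then follows the zigzag, and finally ascends to an arbitrary height. Either added part may be empty. For a tuple $Z=(Z_1,\dots,Z_L)$ of zigzags, let $V^\circ(Z)$ be the infimum of $V$ over all choices of extensions. Thus $V^\circ(Z)\le V(Z)$.

## 3 Alignment Analysis

Throughout, $\kappa=1/(20000L)$. We first show that a cheap alignment must synchronize tall teeth.

Let $W>0$. Suppose that every tooth of $Z_1,\dots,Z_L$ is either *tall*, with height in $[0.9W,W]$, or *short*, with height at most $0.1W$. Fix an alignment of extensions of these zigzags. For each tall tooth of $Z_1$, fix a time interval on which $\tilde f_1$ runs through exactly that tooth. In it, fix times $\tau^+<\tau<\tau^-$ at which $\tilde f_1$ is at height $W/2$, at the peak, and at height $W/2$ again.

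**Lemma 3.1.** *Let $J$ be an interval with $c(J)\le\kappa W$ on which $\tilde f_1$ has length at most $9W$.*

*(a) If $J$ contains the interval of a tall tooth of $Z_1$, then each $Z_l$ has a tall tooth, called its partner, such that function $l$ is on the partner's rising side at $\tau^+$ and on its falling side at $\tau^-$. Later teeth have strictly later partners.*

*(b) If $J$ contains the intervals of two consecutive tall teeth of $Z_1$, their partners are consecutive tall teeth of $Z_l$.*

*Proof.* All norms are taken on $J$. By (1), $\|p_l-p_1\|^2\le2Lc(J)\le10^{-4}W$. Also $\|p_1\|\le3\sqrt W$. The total variation of $\tilde f_l-\tilde f_1$ on $J$ is therefore

$$
\int_J\bigl|\,p_l|p_l|-p_1|p_1|\,\bigr|\le\|p_l-p_1\|\,(\|p_l\|+\|p_1\|)\le0.1W. \tag{3}
$$

(a) At the start of the tooth, $\tilde f_1=0\le\tilde f_l$. By (3), $\tilde f_l\ge0.4W$ on $[\tau^+,\tau^-]$. During this time function $l$ stays within one tall tooth or within one of its two added parts.

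Again by (3), $\tilde f_l(\tau)-\tilde f_l(\tau^\pm)\ge0.3W$. This excludes the added parts, which are monotone. It also places $\tau^+$ strictly before the peak and $\tau^-$ strictly after it. A function that has passed a peak cannot return to the rising side of that tooth, which gives the last claim.

(b) Between the time $\tau^-$ of the first tooth and the time $\tau^+$ of the second, $\tilde f_1\le W/2$. A further tall tooth of $Z_l$ between the partners would give a time at which $\tilde f_l-\tilde f_1\ge0.4W$. At the time $\tau$ of the first tooth, $\tilde f_l-\tilde f_1\le0.1W$. This contradicts (3). ∎

The next lemma says that, for nearly equal heights, no alignment improves on the Euclidean formula (2).

**Lemma 3.2.** *Let $\theta_1,\dots,\theta_L\in[0.95,1]^m$, and let $Z_l$ have heights $\theta_l\odot\theta_l$. If $\Phi:=2\sum_j\operatorname{Var}_l(\theta_l^j)\le\kappa$, then $V^\circ(Z)=V(Z)=\Phi$.*

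*Proof.* Using one slot for each side of each tooth gives $V(Z)\le\Phi$ by (2).

Conversely, consider an alignment of extensions. We may assume that its cost is at most $\kappa$. Apply Lemma 3.1(a) with $W=1$ to each tooth of $Z_1$. All zigzags have $m$ teeth, so the partner of tooth $j$ is tooth $j$. Let $\tau_j^\pm$ be its times, and let $\tau_0^-$ and $\tau_{m+1}^+$ be the initial and final times.

On $[\tau_{j-1}^-,\tau_j^-]$, the total ascent of $\tilde f_l$ is exactly $(\theta_l^j)^2$. The positive part of $p_l$ thus has norm $\theta_l^j$ there. Likewise, its negative part has norm $\theta_l^j$ on $[\tau_j^+,\tau_{j+1}^+]$. The inequality $(a-b)^2\ge(a_+-b_+)^2+(a_--b_-)^2$ and the reverse triangle inequality give
$$\|p_l-p_{l'}\|^2\ge2\sum_j(\theta_l^j-\theta_{l'}^j)^2 .$$
By (1), the cost is at least $\Phi$. ∎

We now give two operations on zigzags. The first adds costs.

**Lemma 3.3.** *Let $A_l,B_l$ be zigzags of length at most $\Lambda$. Put $W=2\Lambda/\kappa$ and $Z_l=A_l\,(W)\,B_l$. Then*
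$$V^\circ(A)+V^\circ(B)\le V^\circ(Z)\le V(Z)\le V(A)+V(B).$$

*Proof.* For the upper bound, concatenate alignments and traverse the middle tooth in unison.

For the lower bound, $V^\circ(A)+V^\circ(B)\le2\Lambda=\kappa W$, so it suffices to consider alignments of cost at most $\kappa W$. Lemma 3.1(a) applies to the middle tooth. The part before $\tau^+$ aligns extensions of the $A_l$, and the part after $\tau^-$ aligns extensions of the $B_l$. ∎

The second operation lets each function choose one of two alternatives. Given zigzags $B_l^0,B_l^1$ and $b\in\mathbb F_2^L$, write $B^b=(B_l^{b_l})_l$. Let $\bar b$ be the complement of $b$.

**Lemma 3.4.** *Let all $B_l^0,B_l^1$ have length at most $\Lambda$. Let $0<\zeta\le1/2$, $W=2\Lambda/(\kappa\zeta)$ and $n\ge1/\zeta$. Let $Z_l$ consist of $n$ copies of $B_l^0\,(W)\,B_l^1\,(W)$. Then, for every $b$,*

$$
(1-2\zeta)\min_{b'}V^\circ(B^{b'})\le\frac{V^\circ(Z)}{2n}\le\frac{V(Z)}{2n}\le\frac{V(B^b)+V(B^{\bar b})}2+\frac{3W}n .
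$$

*Proof.* For the upper bound, the functions with $b_l=1$ first traverse $B_l^0\,(W)$ while the others wait. All functions then traverse $2n-1$ blocks together, passing the tall teeth in unison. The tuples of blocks alternate between $B^b$ and $B^{\bar b}$. Finally, the functions with $b_l=0$ traverse their remaining $B_l^1\,(W)$. By Remark 2.1, the first and last phases each cost at most $\Lambda+2W\le3W$.

For the lower bound, put $\nu=\min_{b'}V^\circ(B^{b'})\le\Lambda$, and take an alignment of extensions with cost $c$. For each of the $2n-1$ pairs of consecutive tall teeth of $Z_1$, consider the time window from the start of the first to the end of the second. On it, $\tilde f_1$ has length at most $4W+\Lambda\le9W$. Almost every time lies in at most two windows, so at most $2c/(\kappa W)$ windows cost more than $\kappa W$.

Lemma 3.1(b) applies to every other window. From the time $\tau^-$ of its first tooth to the time $\tau^+$ of its second, function $l$ traverses an extension of $B_l^0$ or of $B_l^1$. This interval costs at least $\nu$, and these intervals are disjoint. Hence
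$$c\ge\Bigl(2n-1-\frac{2c}{\kappa W}\Bigr)\nu\ge(2n-1)\nu-\zeta c .$$
It follows that $c/(2n)\ge(1-\zeta)^2\nu\ge(1-2\zeta)\nu$. ∎

## 4 Main Results

One use of Lemma 3.4 settles the exact problem.

**Theorem 4.1.** *Computing $V$ is NP-hard. Unless P = NP, no algorithm approximates $V$ within $1+\zeta$ in time polynomial in the input size and $1/\zeta$.*

*Proof.* We reduce from unweighted Max-Cut, which is NP-hard [19]. Take a graph with vertex set $[L]$ and $m\ge1$ arbitrarily oriented edges. Let $x_l\in\{0,\pm1\}^m$ be the signed incidence vector of vertex $l$, and put $\delta=\kappa/m$.

For $i\in\{0,1\}$, let $B_l^i$ have heights $\theta\odot\theta$, where $\theta=0.975\cdot\mathbf 1+(-1)^i\delta x_l$. Lemma 3.2 gives
$$V^\circ(B^b)=V(B^b)=\Phi(b):=4\delta^2\Bigl(\frac mL-\frac{2\operatorname{cut}(b)}{L^2}\Bigr)\le\kappa ,$$
and $\Phi(\bar b)=\Phi(b)$.

Apply Lemma 3.4 with $\Lambda=2m$, $\zeta=\delta^2/L^2$ and $n=\lceil3W/\zeta\rceil$. The instance $Z$ has polynomial size, and $V(Z)/(2n)$ is within $2\zeta$ of $\min_b\Phi(b)$. A relative error $\zeta$ adds at most $\zeta$ to this. The values of $\Phi$ for different cut sizes are at least $8\zeta$ apart, so the maximum cut is determined. ∎

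To obtain a constant gap, we use the two operations recursively. For a linear code $C\subseteq\mathbb F_2^m$ and vectors $x=(x_1,\dots,x_L)$ in $\mathbb F_2^m$, define

$$
D_C(x)=\min_{e_l\in x_l+C}\ \frac1{L^2}\sum_{l,l'}|e_l+e_{l'}|, \tag{$P_{\rm code}$}
$$

where $|\cdot|$ is Hamming weight. Adding the same vector to every $x_l$ does not change $D_C$.

The *laminar code of depth $0$* is $\{0\}\subset\mathbb F_2$. A *laminar code of depth $t+1$* has the form $(C'\oplus C'')+\{0,g\}$, where $C',C''$ are laminar of depth $t$ and $g\in\mathbb F_2^{2^{t+1}}$ is arbitrary.

A code has *depth at most $H$* if it becomes laminar of depth $H$ after appending zero coordinates and permuting coordinates. Doing the same to the $x_l$ preserves $D_C$. Two rules follow:

- **(R1)** A direct sum of at most $2^k$ codes of depth at most $H$ has depth at most $H+k$.
- **(R2)** If $C$ has a subcode of depth at most $H$ and codimension at most $r$, then $C$ has depth at most $H+r$.

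For (R1), take $g=0$ at each step. For (R2), adjoin one generator at a time, taking $C''$ to be a zero code.

**Theorem 4.2.** *Given a laminar code $C$ of depth $H\ge1$, its decomposition, and $x_1,\dots,x_L$, one can compute zigzags $Z_1,\dots,Z_L$ and a rational $s>0$ with*
$$|V(Z)/s-D_C(x)|\le1$$
*in time $2^{O(H^2(H+\log L))}$.*

*Proof.* Put $\zeta=2^{-2H-1}$, $s_0=\kappa^2$ and $\Lambda_0=2$. Define recursively

$$
W_t=\frac{2\Lambda_t}\kappa,\qquad \Lambda_t'=2\Lambda_t+2W_t,\qquad W_t'=\frac{2\Lambda'_t}{\kappa\zeta},\qquad n_t=\Bigl\lceil\frac{3W_t'}{\zeta s_t}\Bigr\rceil,
$$
$$
s_{t+1}=2n_ts_t,\qquad\Lambda_{t+1}=2n_t(\Lambda_t'+2W_t').
$$

We have $W_t'\ge\Lambda_t\ge s_t$, so $n_t\ge1/\zeta$. Let $\eta_t=(2^t-1)2^{H+1}\zeta$.

For every laminar code $C$ of depth $t\le H$, we construct a map $Z_C$ from vectors to zigzags of length at most $\Lambda_t$. For every tuple $x$, the tuple $Z=(Z_C(x_l))_l$ will satisfy

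$$
s_t(D_C(x)-\eta_t)\le V^\circ(Z)\le V(Z)\le s_t(D_C(x)+\eta_t). \tag{4}
$$

For $t=0$, map a bit $a$ to one tooth of height $(1-\kappa a)^2$. Then $2\operatorname{Var}_l(1-\kappa x_l)=\kappa^2D_C(x)$, and Lemma 3.2 gives (4).

Now let $C=C_0+\{0,g\}$ with $C_0=C'\oplus C''$. For a vector $a=(a',a'')$, put
$$A(a)=Z_{C'}(a')\,(W_t)\,Z_{C''}(a'').$$
This has length at most $\Lambda'_t$. Since $D$ is additive over direct sums, Lemma 3.3 shows that $A$ satisfies (4) for $C_0$, with scale $s_t$ and error $2\eta_t$.

Let $Z_C(a)$ consist of $n_t$ copies of $A(a)\,(W_t')\,A(a+g)\,(W_t')$. We have
$$D_C(x)=\min_{b\in\mathbb F_2^L}D_{C_0}\bigl((x_l+b_lg)_l\bigr),$$
and $b$ and $\bar b$ give the same value. Lemma 3.4 yields
$$(1-2\zeta)(D_C(x)-2\eta_t)\le\frac{V^\circ(Z)}{s_{t+1}}\le\frac{V(Z)}{s_{t+1}}\le D_C(x)+2\eta_t+\zeta .$$
As $D_C(x)\le2^H$ and $\eta_{t+1}=2\eta_t+2^{H+1}\zeta$, this proves (4) at depth $t+1$. Finally, $\eta_H\le1$.

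It remains to bound the size. The ratio $\Lambda_t/s_t$ starts at $2/\kappa^2$ and grows by a factor of at most $30/(\kappa^2\zeta)$ per level. Hence $n_t\le2^{O(H(H+\log L))}$. The number of teeth grows by a factor of at most $8n_t$ per level. All heights are rationals of bit length polynomial in $H$ and $\log L$. ∎

We next show that $(P_{\rm code})$ is hard at small depth. We need a way to read one entry of a table from its encoding, using choices that can be arranged along a shallow tree.

Let $\mathbb F$ be a field of size $Q=2^k$. A *strategy* is a map $w=(w_0,\dots,w_h):\mathbb F^h\to\mathbb F^{h+1}$ such that $w_0$ is constant and $w_t(z)$ depends only on $z_1,\dots,z_{t-1}$. Strategies form a linear space. For $u\in\{0,1\}^h$, $z\in\mathbb F^h$ and $\omega\in\mathbb F^{h+1}$, put
$$\lambda_{u,z}(\omega)=\omega_0+\sum_{t=1}^h(z_t-u_t)\,\omega_t .$$

**Lemma 4.3.** *(a) For every $a:\{0,1\}^h\to\mathbb F$ there is $y:\mathbb F^h\to\mathbb F$ with the following property. For each $u$, some strategy has $w_0=a(u)$ and $\lambda_{u,z}(w(z))=y(z)$ for all $z$.*

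*(b) Let $1/\rho$ be a positive integer and let $Q\ge2h/\rho^2$. Fix $u$ and any $y:\mathbb F^h\to\mathbb F$. The strategies with $\Pr_z[\lambda_{u,z}(w(z))=y(z)]\ge\rho$ have fewer than $2/\rho$ distinct values of $w_0$.*

*Proof.* (a) Let $y$ be the multilinear extension of $a$. Let $w_t(z)$ be the slope of the affine function $X\mapsto y(z_1,\dots,z_{t-1},X,u_{t+1},\dots,u_h)$. The sum $\sum_t(z_t-u_t)w_t(z)$ telescopes to $y(z)-y(u)$.

(b) Let $w$ be the difference of two strategies with different constants. Put $S_t=w_0+\sum_{i\le t}(z_i-u_i)w_i(z)$, so that $S_0\ne0$. Given $z_1,\dots,z_{t-1}$ with $S_{t-1}\ne0$, at most one value of $z_t$ makes $S_t=0$. Thus $\Pr_z[S_h=0]\le h/Q$, which bounds the probability that both strategies agree with $y$.

If there were $2/\rho$ distinct constants, the union of the corresponding agreement events would have probability at least $2-\binom{2/\rho}2h/Q>1$. ∎

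We use the following consequence of the PCP theorem [17] and parallel repetition [18].

**Label Cover.** *For every $\varsigma>0$ there are a finite alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to bipartite multigraphs with sides $U,U'$, edges $(u_l,u'_l)_{l\in[L]}$ and relations $R_l\subseteq\Sigma^2$. If the formula is satisfiable, some labelling of the vertices satisfies every relation. Otherwise, every labelling satisfies at most a fraction $\varsigma$ of them.*

**Theorem 4.4.** *Fix $\varepsilon\in(0,1)$. From a 3SAT formula of size $N$ one can compute, in time $2^{(\log N)^{O(1)}}$, a laminar code $C$ of depth $O((\log N\log\log N)^2)$, its decomposition, vectors $x_1,\dots,x_L$ with $L=N^{O(1)}$, and an integer $M\ge3/\varepsilon$ such that:*

- *if the formula is satisfiable, then $D_C(x)\le2M$;*
- *otherwise, $D_C(x)\ge(4-\varepsilon)M$.*

*Proof.* Put $\delta=\varepsilon/8$. Choose a constant $\rho\le\varepsilon2^{-4/\delta}/24$ with $1/\rho$ an integer. Take a Label Cover instance with $\varsigma=\rho^3/4$. By duplicating all edges equally often, we may assume that $L\ge|U|,|U'|$ and that $L$ exceeds any required constant.

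Let $h=\lceil\log_2L\rceil$, and identify each of $U,U'$ with a subset of $\{0,1\}^h$. Let $Q=2^k$ be the least power of two with $Q\ge\max(|\Sigma|,2h/\rho^2)$. Regard $\Sigma$ as a subset of $\mathbb F$, and put $M=Q^h$.

*Construction.* Choose distinct $\xi_l\in\mathbb F_{2^h}$ and give edge $l$ the tag $\chi_l=(\xi_l,\xi_l^3)\in\mathbb F_2^{2h}$. Then

$$
\text{for }\chi\ne0,\text{ at most two indices }l\text{ make }\chi_l+\chi\text{ a tag.} \tag{5}
$$

Indeed, if $\chi=(\alpha,\beta)$ and such an index exists, then $\alpha\neq0$ and $\alpha\xi_l^2+\alpha^2\xi_l+\alpha^3=\beta$.

Let
$$\mathbb A=\mathbb F_2^{2h}\times\mathbb F\times\mathbb F\times\mathbb F^{h+1}\times\mathbb F^{h+1}.$$
Its dimension over $\mathbb F_2$ is $r=O(\log L\log\log L)$, so we may assume $(r+3)/L\le\rho$. For $z\in\mathbb F^h$, let $\mathcal S_z\subseteq\mathbb A$ consist of a fixed $\mathbb F_2$-basis of $\mathbb A$ and all elements

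$$
\bigl(\chi_l,\ \lambda_{u_l,z}(\omega),\ \lambda_{u'_l,z}(\omega'),\ \omega,\ \omega'\bigr)\qquad\text{with }l\in[L],\ (\omega_0,\omega_0')\in R_l. \tag{6}
$$

The coordinates of the code are the pairs $(z,\sigma)$ with $\sigma\in\mathcal S_z$. Those with a given $z$ form *block $z$*. For a binary vector $e$, define
$$\partial e(z)=\sum_{\sigma\in\mathcal S_z}e(z,\sigma)\,\sigma\in\mathbb A .$$
Because of the basis elements, every map $\mathbb F^h\to\mathbb A$ has the form $\partial e$.

Let $C$ consist of all $e$ such that $\partial e(z)=(0,0,0,w(z),w'(z))$ for some strategies $w,w'$. Choose $x_l$ with $\partial x_l(z)=(\chi_l,0,0,0,0)$ for all $z$. Thus $e_l\in x_l+C$ exactly when

$$
\partial e_l(z)=(\chi_l,0,0,w_l(z),w_l'(z))\quad\text{for some strategies }w_l,w'_l. \tag{7}
$$

*Depth.* Consider the kernel of a linear map from at most $2^i$ binary coordinates to $\mathbb A$. Split the coordinates into halves. The direct sum of the kernels on the two halves has codimension at most $r$ in the whole kernel. By (R1), (R2) and induction, the kernel has depth at most $1+i(r+1)$. Since $|\mathcal S_z|\le2^r$, the kernel of $\partial$ on one block has depth $O(r^2)$.

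For a prefix $\pi\in\mathbb F^t$, let $C_\pi$ consist of the words of $C$ supported on the blocks that extend $\pi$. For $t=h$ this is the kernel on one block, because strategies do not depend on $z_h$.

For $t<h$, the components $0,\dots,t+1$ of both strategies are constant on the blocks extending $\pi$. Requiring these constants to vanish imposes at most $r$ binary linear conditions on $C_\pi$. Under these conditions, restricting either strategy to one value of $z_{t+1}$, and setting it to zero elsewhere, again gives a strategy. Hence $\bigoplus_{\alpha\in\mathbb F}C_{(\pi,\alpha)}$ has codimension at most $r$ in $C_\pi$.

By (R1) and (R2), $C$ has depth at most $O(r^2)+h(k+r)=O(r^2)$. Gaussian elimination finds the padded decomposition in time $2^{O(r^2)}$.

*Satisfiable case.* Apply Lemma 4.3(a) to the two sides of a satisfying labelling, extended arbitrarily to $\{0,1\}^h$. We obtain functions $y,y'$ and strategies $w_l,w_l'$ such that
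$$\sigma_l(z):=(\chi_l,y(z),y'(z),w_l(z),w'_l(z))\in\mathcal S_z\quad\text{for all }l,z.$$
Choose $e^*$ with $\partial e^*(z)=(0,y(z),y'(z),0,0)$. Obtain $e_l$ from $e^*$ by flipping coordinate $(z,\sigma_l(z))$ in each block. Then (7) holds. Any two of the $e_l$ differ in at most two coordinates per block, so $D_C(x)\le2M$.

*Unsatisfiable case.* Take any $e_1,\dots,e_L$ satisfying (7). Let $D_z$ be the contribution of block $z$ to their average pairwise distance. Put
$$\beta_z=\max_{a\in\mathbb A}\ \Pr_l\bigl[\partial e_l(z)+a\in\mathcal S_z\cup\{0\}\bigr].$$
We first show that

$$
D_z\ge4-4\delta-4\cdot2^{4/\delta}\beta_z. \tag{8}
$$

We may assume $D_z<4$. Adding a common vector to the $e_l$ changes neither $D_z$ nor $\beta_z$. In proving (8) we may therefore assume that $\phi_\sigma:=\Pr_l[e_l(z,\sigma)=1]\le1/2$ for every $\sigma$. Then
$$D_z=\sum_\sigma2\phi_\sigma(1-\phi_\sigma)\ge\sum_\sigma\phi_\sigma .$$
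Call $\sigma$ *heavy* if $\phi_\sigma>\delta$, and *light* otherwise. There are at most $4/\delta$ heavy elements.

If $e_l$ has at most one nonzero light coordinate in the block, then $\partial e_l(z)+a\in\mathcal S_z\cup\{0\}$ for some subset sum $a$ of the heavy elements. This happens for at most a fraction $2^{4/\delta}\beta_z$ of the indices. Consequently
$$D_z\ge2(1-\delta)\sum_{\sigma\text{ light}}\phi_\sigma\ge4(1-\delta)\bigl(1-2^{4/\delta}\beta_z\bigr),$$
which gives (8).

We now return to the original $e_l$ and bound the average of $\beta_z$. For each $z$, fix a maximizer
$$a(z)=(\chi(z),y(z),y'(z),o(z),o'(z)).$$
Call $(l,z)$ *accepting* if

$$
y(z)=\lambda_{u_l,z}(w_l(z)+o(z)),\qquad y'(z)=\lambda_{u'_l,z}(w'_l(z)+o'(z)),
$$
$$
\bigl(w_{l,0}+o_0(z),\ w'_{l,0}+o'_0(z)\bigr)\in R_l .
$$

The tags are distinct, so $\partial e_l(z)+a(z)$ is zero or a basis element for at most $r+1$ indices. If $\chi(z)\ne0$, it has the form (6) for at most two indices, by (5). If $\chi(z)=0$, it has that form only when $(l,z)$ is accepting. Writing $P$ for the fraction of accepting pairs, we get
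$$\mathbb E_z\beta_z\le P+(r+3)/L\le P+\rho .$$

For $u\in U$, apply Lemma 4.3(b) to $u$ and the function $z\mapsto y(z)-\lambda_{u,z}(o(z))$. This gives a list of fewer than $2/\rho$ field elements. Define lists for $U'$ in the same way, using $y'$ and $o'$.

Call $l$ *good* if $(l,z)$ is accepting for at least a fraction $\rho$ of all $z$. For good $l$, the constants $w_{l,0}$ and $w'_{l,0}$ belong to the lists of $u_l$ and $u_l'$. The accepting pairs with $l$ good form a fraction at least $P-\rho$ of all pairs.

Now choose $z$ uniformly, and independently choose a uniform element of each list. Label a vertex of $U$ by its element plus $o_0(z)$, and a vertex of $U'$ by its element plus $o'_0(z)$. Use an arbitrary label if the list is empty or the result is outside $\Sigma$.

The expected fraction of satisfied edges is at least $(\rho/2)^2(P-\rho)$. It is also at most $\varsigma=\rho^3/4$, so $P\le2\rho$. Thus $\mathbb E_z\beta_z\le3\rho$, and (8) gives
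$$\frac1M\sum_zD_z\ge4-4\delta-12\cdot2^{4/\delta}\rho\ge4-\varepsilon .\qquad∎$$

Combining the last two theorems gives our main result.

**Theorem 4.5.** *Fix $\varepsilon\in(0,1)$. From a 3SAT formula of size $N$ one can compute, in time $2^{O(\log^7N)}$, real-valued piecewise linear functions $f_1,\dots,f_L$ and a rational $T>0$ such that:*

- *if the formula is satisfiable, then $V(f_1,\dots,f_L)\le T$;*
- *otherwise, $V(f_1,\dots,f_L)\ge(2-\varepsilon)T$.*

*Proof.* Apply Theorem 4.2 to the instance of Theorem 4.4, and put $T=s(2M+1)$. The first case is immediate. In the second,
$$V\ge s\bigl((4-\varepsilon)M-1\bigr)\ge(2-\varepsilon)T,$$
because $\varepsilon M\ge3$. With $H=O((\log N\log\log N)^2)$, the total time is $2^{O(\log^7N)}$. ∎

**Remark 4.6.** A real function is also a curve along a line in $\mathbb R^n$, and this identification preserves (1). Theorems 4.1 and 4.5 therefore hold for curves modulo reparameterization in every dimension.

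## 5 Applications

We now match Theorem 4.5 with upper bounds in two settings.

### 5.1 Application 1: Computing Karcher Means

We need to evaluate pairwise distances. Exact matching of real piecewise linear functions is due to Robinson [6]; see also [7]. We include a short proof of the form we use.

**Proposition 5.1.** *For rational piecewise linear $f,f'$, the number $d(f,f')^2$ can be computed to relative accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Take a possibly empty run of consecutive pieces of $f$, with total ascent $a$ and total descent $b$. Take a similar run of $f'$, with totals $a',b'$. Give this pair the price
$$\min\bigl\{(\sqrt a-\sqrt{a'})^2+b+b',\ (\sqrt b-\sqrt{b'})^2+a+a'\bigr\}.$$
We claim that $d(f,f')^2$ is the least total price of a partition of both functions into paired runs.

To attain the first expression, traverse the ascents simultaneously at speeds $a$ and $a'$, and traverse each descent while the other function waits. The second expression is symmetric.

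Conversely, take any alignment, with SRVFs $p,p'$. Almost everywhere, $pp'>0$ only when both functions are inside pieces of the same direction. List these pairs of pieces in time order, and form maximal consecutive groups of equal direction. From one group to the next, both piece indices strictly increase. There is therefore a partition into paired runs with each group in its own pair. By Cauchy–Schwarz, a rising group contributes at most $\sqrt{aa'}$ to $\langle p,p'\rangle$, and a falling group at most $\sqrt{bb'}$. Expanding $\|p-p'\|^2$ proves the claim.

Dynamic programming over pairs of breakpoints finds the least total price. All prices are nonnegative and can be evaluated to relative accuracy $\varepsilon$, using $(\sqrt a-\sqrt{a'})^2=(a-a')^2/(\sqrt a+\sqrt{a'})^2$ when $a\ne a'$. ∎

Call a rational piecewise linear $f_0$ an *$\alpha$-approximate mean* if $\frac1L\sum_ld(f_0,f_l)^2\le\alpha V$.

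**Corollary 5.2.** *For every $\varepsilon\in(0,1)$, a $(2+\varepsilon)$-approximate mean can be found in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, no polynomial-time or quasi-polynomial-time algorithm finds a $(2-\varepsilon)$-approximate mean.*

*Proof.* In any alignment, $d(f_l,f_{l'})\le\|p_l-p_{l'}\|$. By (1),
$$\frac1{L^2}\sum_{l,l'}d(f_l,f_{l'})^2\le2V .$$
Some input is therefore a 2-approximate mean. Proposition 5.1 finds the best input up to an arbitrarily small relative error.

For the lower bound, use Theorem 4.5 with $\varepsilon/2$. In the satisfiable case, a $(2-\varepsilon)$-approximate mean has cost at most $(2-\varepsilon)T$. Otherwise every template has cost at least $(2-\varepsilon/2)T$, by Remark 2.2. Proposition 5.1 distinguishes the two cases. ∎

The lower bound also applies to algorithms that return piecewise linear warps, since their cost can be evaluated directly from (1).

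### 5.2 Application 2: Learning a Template from Samples

Let $\mathcal P$ be a distribution on rational piecewise linear functions of description length at most $m$. The risk of a template and the optimal risk are
$$R(f_0)=\mathbb E_{f\sim\mathcal P}\,d(f_0,f)^2,\qquad R^*=\inf_\mu\ \mathbb E_{f\sim\mathcal P}\inf_\gamma\|\mu-\gamma\cdot q_f\|^2 .$$
A learner draws independent samples from $\mathcal P$ and returns a rational piecewise linear template.

**Corollary 5.3.** *The learner that returns its first sample has expected risk at most $2R^*$. If, for some $\varepsilon\in(0,1)$, a learner running in time polynomial in $m$ has expected risk at most $(2-\varepsilon)R^*$ for every $\mathcal P$, then NP has randomized quasi-polynomial-time algorithms.*

*Proof.* Fix $\mu$ and a warped SRVF $p_f$ for each $f$ in the finite support of $\mathcal P$. For independent samples $f,f'$,
$$\mathbb E\,d(f,f')^2\le\mathbb E\|p_f-p_{f'}\|^2\le2\,\mathbb E\|p_f-\mu\|^2 .$$
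Taking infima proves the first claim.

For the second, use Theorem 4.5 with $\varepsilon/4$, and let $\mathcal P$ be uniform on the resulting functions. Then $R^*=V$. In the satisfiable case, Markov's inequality shows that the learner's output has risk at most $(2-\varepsilon/2)T$ with probability at least $\varepsilon/4$. Otherwise every output has risk at least $(2-\varepsilon/4)T$. Running the learner $O(1/\varepsilon)$ times and evaluating each output with Proposition 5.1 decides satisfiability with bounded error. ∎

## 6 Conclusion

Square-root coordinates turn elastic registration into a variance problem, and the faces of the underlying simplices let each function make discrete choices. Nesting these choices shows that, unless NP has quasi-polynomial-time algorithms, the best efficient approximation ratio for the Karcher mean of real functions is 2.

The hard instances oscillate on many scales, so better guarantees remain possible under regularity or noise assumptions. We do not know whether the threshold follows from P ≠ NP alone.
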